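\documentclass[11pt,letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Yearly}{Y^{\mathrm{early}}}
\newcommand{\Yfinal}{Y^{\mathrm{final}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[The resolution limit of t-SNE]{The Resolution Limit of t-SNE in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

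\begin{abstract}
We determine when t-SNE displays the two components of a high-dimensional Gaussian mixture. For $n$ samples in dimension $d$, unit variances, and perplexity $n^{\varepsilon}\le k=o(n)$, the optimal embedding separates the components if and only if the distance between the means is of larger order than $(d/\log(n/k))^{1/4}$. Below this scale the optimal plot consists, in the limit, of finitely many concentric circles. We also prove that the algorithm can find clusters during early exaggeration and lose them afterwards. With unequal variances, the optimal embedding separates concentric Gaussians, yet can miss Gaussians whose means are nearly $\sqrt d$ apart. The common cause is that a vanishing fraction of the points receives almost all of the affinity.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
A plot produced by t-SNE \cite{vdMH} is often the main evidence that a high-dimensional dataset does, or does not, consist of several groups. The method turns the distances in the data into a distribution $P$ on pairs of points, turns the distances in a planar embedding $Y$ into a second distribution $Q$, and runs gradient descent on the divergence $D(P\Vert Q)$. The descent is preceded by \emph{early exaggeration}, a phase in which the attraction between points is strengthened. Section~\ref{sec:tsne} gives the definitions.

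The basic test case is a Gaussian mixture in $\R^d$. Arora, Hu, and Kothari \cite{AHK} proved that early exaggeration displays the components once the means are $\widetilde\Omega(d^{1/4})$ apart. Li and Mossel \cite{LM} proved that optimal embeddings of high-dimensional data can be degenerate, and pointed out that a good picture at the end of early exaggeration might not survive the remaining iterations. This leaves two questions. How much separation does the t-SNE objective really need? Can the algorithm find clusters and then lose them? We answer both.

\subsection{Our Results}\label{subsec:results}
All objects depend on the number of points $n\to\infty$. A statement holds \emph{with high probability} if there are events of probability $1-o(1)$ such that it holds for every sequence of outcomes in these events. The true clusters form a partition $\cC_1,\cC_2$ of $[n]$, and $U$ is the uniform distribution on pairs.

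\begin{definition}\label{def:main}
Let $Y=(y_1,\dots,y_n)$ be an embedding in $\R^2$.
\begin{enumerate}
\item $Y$ \emph{separates} the clusters if there are $z_1\ne z_2$ such that, for $a=1,2$, all but $o(n)$ of the indices $i\in\cC_a$ satisfy $\norm{y_i-z_a}=o(\norm{z_1-z_2})$.
\item A \emph{bullseye} is a mixture of the uniform distributions on finitely many, and at least two, circles centered at the origin. One radius may be zero. We say $Y$ is \emph{asymptotically a bullseye} if every subsequence has a further subsequence along which the empirical measure of $Y$, suitably translated, converges weakly to a bullseye.
\item $Y$ is \emph{stable} if the objective has zero gradient and positive semidefinite Hessian at $Y$, and $D(P\Vert Q)\le D(P\Vert U)+O(1)$.
\end{enumerate}
\end{definition}

Every local minimizer that is no worse than putting all points in one place is stable. An embedding that separates the clusters is a $(1-o(1))$-visualization in the sense of \cite{AHK}. An asymptotic bullseye is not, however its points are labeled (Remark~\ref{rem:AHK}).

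Fix $\varepsilon\in(0,1)$ and weights $\pi_1,\pi_2>0$ with sum $1$. Draw $x_1,\dots,x_n$ independently from
\[ \pi_1\,\cN(m_1,I_d)+\pi_2\,\cN(m_2,(1+\tau)I_d),\qquad \Delta=\norm{m_1-m_2}, \]
and calibrate the bandwidths to perplexity $k$. Put $\lambda=\log(n/k)$. We treat equal and unequal variances, each with its own signal strength $\kappa$:
\begin{align*}
&\text{(E)}\quad \tau=0, &&\kappa=\lambda\Delta^4/d;\\
&\text{(U)}\quad d^{-1/2}\log^2 n\le\tau=O(1)\ \text{ and }\ \Delta^2\le\tau d/2, &&\kappa=\lambda(\tau^2+\Delta^2/d).
\end{align*}

\begin{theorem}\label{thm:threshold}
Let $d\ge\log^{16}n$ and $n^\varepsilon\le k=o(n)$. In both cases, with high probability, the t-SNE objective has a global minimizer and the following hold.
\begin{enumerate}
\item If $\kappa\to\infty$, then every global minimizer separates the clusters.
\item If $\kappa=O(1)$, then no stable embedding separates the clusters, even along a subsequence.
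\item If $\kappa\to0$, then every global minimizer is asymptotically a bullseye. Each limiting bullseye minimizes, over all probability measures on $\R^2$, the functional
\begin{equation}\label{eq:F}
F(\mu)=\int\log(1+\norm y^2)\,d\mu(y)+\log\iint\frac{d\mu(y)\,d\mu(y')}{1+\norm{y-y'}^2}.
\end{equation}
\end{enumerate}
\end{theorem}

For equal variances, the resolution limit of t-SNE is therefore exactly $\Delta\asymp(d/\lambda)^{1/4}$. In particular, the objective itself requires the exponent $1/4$, whereas spectral methods need no power of $d$ when given enough samples \cite{VW}. The functional $F$ has no parameters, and part (3) includes $\Delta=0$. Below the threshold, a mixture and a single Gaussian thus lead to the same limiting problem, and the rings in the plot reflect nothing in the data.

Case (U) has two consequences. Taking $\Delta=0$ and $\tau$ constant shows that the optimal embedding recovers \emph{both} of two concentric Gaussians. Taking $\tau=1/\log^2n$ and $\Delta=\sqrt d/(2\log n)$ gives $\kappa\to0$. So a vanishing mismatch in the variances hides clusters whose means are almost $\sqrt d$ apart.

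We next consider the algorithm rather than its objective. Let $\Yearly$ be the embedding at the end of early exaggeration, with any fixed exaggeration factor $\alpha>2$, and let $\Yfinal$ be the limit of the gradient descent that follows. The initialization and schedule are specified in Section~\ref{sec:tsne}.

\begin{theorem}\label{thm:erasure}
There is $\gamma>0$, depending only on $\varepsilon$ and $\pi_1$, with the following property. In case \textup{(E)}, suppose that $d\ge n^\varepsilon$, $n^{1-\gamma}\le k=o(n)$, and $(k/n)^\gamma\le\kappa=o(1)$. Then with high probability $\Yearly$ separates the clusters, while $\Yfinal$ exists and does not separate them.
\end{theorem}

For $k=n^{1-\gamma}$, early exaggeration beats the threshold of Theorem~\ref{thm:threshold} by a power of $n$, and optimizing the objective gives this gain back. Our last result shows a complete loss of the clusters at every fixed perplexity, including the usual default of $30$. The \emph{split sphere} of \cite{LM} is the uniform distribution on the unit sphere of $\R^d$, conditioned on the first coordinate having absolute value at least $d^{-0.1}$. Its clusters are the two caps.

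\begin{theorem}\label{thm:center}
Fix a perplexity $k>1$. Let $x_1,\dots,x_{n-1}$ be unit vectors and let $x_n=0$.
\begin{enumerate}
\item If $x_i\cdot x_j\le0.49$ for all $i\ne j$, then every stable embedding is asymptotically a bullseye.
\item If $x_1,\dots,x_{n-1}$ are independent samples from the split sphere and $\log^{16}n\le d\le n$, then with high probability $\Yearly$ separates the two caps, while $\Yfinal$ exists and is asymptotically a bullseye.
\end{enumerate}
\end{theorem}

The three theorems share a mechanism. For Gaussian data, the terms $\norm{x_j}^2$ and $x_i\cdot x_j$ in $\norm{x_i-x_j}^2$ both fluctuate on the scale $\sqrt d$. Every point therefore picks its neighbors from a small set of points of unusually small norm, which we call \emph{hubs}. We show that a point affects the objective, to leading order, only through the distribution from which it draws its hubs. Clusters that share their hubs are attracted to the same place, and repulsion spreads them around that place in circles. Concentric Gaussians are separated because they draw their hubs from different thin shells of the inner component.

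\subsection{Related Work}
Linderman and Steinerberger \cite{LS} proved that early exaggeration contracts well-separated clusters. Arora, Hu, and Kothari \cite{AHK} proved that it also keeps them apart. Their results use an exaggeration factor that grows with $n$ and a bandwidth chosen for the proof. For concentric Gaussians they recover the inner component only \cite[Theorem 1.7]{AHK}. The interpretation of early exaggeration as a spectral method, which we use in Section~\ref{sec:early}, comes from \cite{LS,AHK} and Cai and Ma \cite{CM}. Shaham and Steinerberger \cite{SS} give a sufficient condition for optimal embeddings to preserve clusters. None of these works proves that a given separation is necessary.

Large-sample limits of the objective in fixed input dimension are studied in \cite{AF,MP,CHMP}. Haridas and Murray \cite{HM} construct critical points with discrete symmetries. In our setting, by contrast, second-order stability or global optimality forces full rotational symmetry.

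Hubs are a well-known feature of high-dimensional data \cite{RNI}, and Li, Kluger, and Landa \cite{LKL} illustrate their effect on t-SNE under heterogeneous noise. The idea of adding a point at the center of the data is due to Bergam, Snoeck, and Verma \cite{BSV}. They observe experimentally that it destroys clusters, and prove that at perplexity $1$ it can make a clustered and an unclustered dataset indistinguishable. Theorem~\ref{thm:center} proves the destruction at every fixed perplexity and identifies the resulting plot. Pointwise stability conditions, and the use of analyticity to obtain discrete supports, are familiar from the study of interaction energies \cite{BCLR,FR}.

\subsection{Relation between our Results and \texorpdfstring{\cite{LM}}{Li and Mossel}}
The collapse theorem of Li and Mossel concerns nearly uniform $P$. Our matrices instead resemble an extreme version of their doubled frame, in which the shorter vectors receive more affinity. They propose three ways to reconcile degenerate optima with the guarantee of \cite{AHK}. The second is that the later iterations spoil the picture left by early exaggeration. Theorems~\ref{thm:erasure} and \ref{thm:center} show that this does happen, so a guarantee for early exaggeration is not by itself a guarantee for t-SNE.

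Our results have some limits. In Theorem~\ref{thm:erasure} we prove that the ratio of the distance between the clusters to their size drops from unbounded to bounded. We do not prove that $\Yfinal$ is a bullseye there, as we do in Theorem~\ref{thm:center}. A bullseye describes the unlabeled plot, and position within it may still correlate with the label. We do not treat Gaussian mixtures at fixed perplexity or the split sphere without its center, and we do not claim that $F$ has a unique minimizer.

\subsection{Paper Outline}
Section~\ref{sec:tsne} fixes the algorithm and notation. Section~\ref{sec:hubs} analyzes the objective under a deterministic condition on the affinities. Section~\ref{sec:gauss} verifies this condition for Gaussian mixtures and proves Theorem~\ref{thm:threshold}. Theorems~\ref{thm:erasure} and \ref{thm:center} are proved in Sections~\ref{sec:early} and \ref{sec:sphere}.

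\section{t-SNE}\label{sec:tsne}
Given $x_1,\dots,x_n\in\R^d$, define a stochastic matrix $A$ by $A_{ii}=0$ and
\[ A_{ij}=p_{j|i}=\frac{\exp(-t_i\norm{x_i-x_j}^2)}{\sum_{l\ne i}\exp(-t_i\norm{x_i-x_l}^2)}\qquad(j\ne i). \]
The inverse bandwidth $t_i=1/(2\sigma_i^2)$ is chosen so that row $i$ has entropy $\log k$. The entropy is strictly decreasing in $t_i$ unless all distances from $x_i$ agree. That exception occurs only for the origin in Theorem~\ref{thm:center}, whose row is uniform for every bandwidth.

For $y\in\R^2$, put
\[ w(y)=(1+\norm y^2)^{-1},\qquad \ell(y)=\log(1+\norm y^2). \]
The distributions $P$ and $Q$ on unordered pairs are $p_{ij}=(A_{ij}+A_{ji})/n$ and $q_{ij}\propto w(y_i-y_j)$. Define
\[ L_\alpha(Y)=\frac\alpha n\sum_{i,j}A_{ij}\,\ell(y_i-y_j)+\log Z,\qquad Z=\frac1{n^2}\sum_{i\ne j}w(y_i-y_j), \]
and let $L=L_1$. Then $L(Y)=D(P\Vert Q)-D(P\Vert U)+\log(1-1/n)$, and
\begin{equation}\label{eq:gradient}
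\nabla_{y_i}L_\alpha=2\sum_{j\ne i}(\alpha p_{ij}-q_{ij})\,w(y_i-y_j)\,(y_i-y_j).
\end{equation}
Thus early exaggeration with factor $\alpha$ is gradient descent on $L_\alpha$.

We analyze the following version of the algorithm, without momentum. Fix $\alpha>2$ and a step size $h>0$ that is sufficiently small in terms of $\alpha$. Start from independent points $y_i\sim\cN(0,n^{-4}I_2)$. Apply $Y\mapsto Y-h\nabla L_\alpha(Y)$ any prescribed number of times, at least $n^2$, to obtain $\Yearly$. Then iterate $Y\mapsto Y-h\nabla L(Y)$, and call the limit $\Yfinal$.

The kernel $w$ is a mixture of Gaussian kernels, so its Fourier transform is positive. Hence
\[ \langle\mu,\mu'\rangle_w=\iint w(y-y')\,d\mu(y)\,d\mu'(y') \]
is an inner product on finite signed measures, invariant under rigid motions. We write $\norm\mu_w$ for its norm. The letters $c$ and $C$ denote positive constants that may change from line to line.

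\section{Minimizers for hub-dominated affinities}\label{sec:hubs}
This section is deterministic. Let $a(i)$ be the label of $i$, and assume $\hat\pi_a:=|\cC_a|/n\to\pi_a>0$. For an $n\times n$ matrix $M$, define the cut norm
\[ \norm M_\square=\frac1n\max_{f,g\in[-1,1]^n}|f^\top Mg|. \]

\begin{definition}\label{def:hub}
Let $H_1,H_2$ be probability distributions on $[n]$, and put $\bar A_{ij}=H_{a(i)}(j)$. We call $A$ \emph{hub-dominated}, with hub distributions $H_1,H_2$, if
\begin{enumerate}
\item[(H1)] $\norm{A-\bar A}_\square=O(1/\log n)$, and
\item[(H2)] there is a set $S\subset[n]$ with $|S|=o(n)$ and $H_1(S),H_2(S)\to1$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:technical}
Let $A$ be hub-dominated. Then $L$ has a global minimizer for large $n$, and the following hold.
\begin{enumerate}
\item If $\dTV(H_1,H_2)\to1$, then every global minimizer separates the clusters.
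\item If $\limsup\dTV(H_1,H_2)<1$, then no stable embedding separates them, even along a subsequence.
\item If $\dTV(H_1,H_2)\to0$, then every global minimizer is asymptotically a bullseye, and the limiting bullseyes minimize $F$.
\item If $H_1=H_2$ is a point mass, then every stable embedding is asymptotically a bullseye.
\end{enumerate}
\end{theorem}

To an embedding we attach the distributions of each cluster and of its hubs,
\[ \mu_a^n=\frac1{|\cC_a|}\sum_{i\in\cC_a}\delta_{y_i},\qquad \nu_a^n=\sum_jH_a(j)\,\delta_{y_j}. \]
The first task is to show that these do not spread out. When a large embedding is dilated, the two terms of $L$ cancel to leading order. What confines the embedding is that $w$ just fails to be integrable in the plane.

\begin{lemma}\label{lem:tight}
Assume \textup{(H1)} and $L(Y)\le C$. Then $Z\ge c$ for large $n$. Moreover, for each $a$ there is a point $z_a$ such that $\mu_a^n$ and $\nu_a^n$, translated by $-z_a$, are tight.
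\end{lemma}
\begin{proof}
For $T>1$, truncate $\ell$ by setting
\[ \ell_T(y)=\ell(y)-\log(1+\norm y^2/T)=\int_1^T\bigl(1-w(y/\sqrt s)\bigr)\frac{ds}s. \]
Then $\min(\ell,\log T)-\log2\le\ell_T\le\min(\ell,\log T)$. Since $w$ is a characteristic function, $w((y_i-y_j)/\sqrt s)$ is an average over $\xi$ of $\cos(\xi\cdot y_i)\cos(\xi\cdot y_j)+\sin(\xi\cdot y_i)\sin(\xi\cdot y_j)$. The rows of $A-\bar A$ sum to zero, so
\begin{equation}\label{eq:truncated}
\frac1n\sum_{i,j}A_{ij}\,\ell(y_i-y_j)\ge\sum_a\hat\pi_a\iint\ell_T(y-z)\,d\mu_a^n(y)\,d\nu_a^n(z)-2\norm{A-\bar A}_\square\log T.
\end{equation}

Suppose that $Z\to0$ along a subsequence. If all pairwise distances exceed $n$, shrink $Y$ until the smallest equals $n$. This changes $L$ by $O(n^{-2})$ and leaves $Z\le n^{-2}$. We may therefore assume $Z\ge n^{-4}$. Taking $T=n^5$ in \eqref{eq:truncated} gives
\begin{equation}\label{eq:coercive}
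L(Y)\ge\sum_a\hat\pi_a\inf_z\int\min\bigl\{\log\bigl(Z(1+\norm{y-z}^2)\bigr),\,\log n\bigr\}\,d\mu_a^n(y)-C.
\end{equation}
Fix $a$ and $z$, and let $r_1\le r_2\le\cdots$ be the distances from $z$ to the points of $\cC_a$. The $m$ closest points are within $2r_m$ of each other. Hence
\begin{equation}\label{eq:rank}
Z(1+r_m^2)\ge\frac{m^2}{8n^2}\quad(m\ge2),\qquad Z(1+r_1^2)\ge n^{-4}.
\end{equation}
So the negative part of the integrand in \eqref{eq:coercive} has integral $O(1)$.

Now let $m\ge|\cC_a|/2$. By \eqref{eq:rank}, $r_m\to\infty$ uniformly in $z$. Let $N(s)$ count the ordered pairs $i\ne j$ with $\norm{y_i-y_j}\le s$. For $s\le r_m$, cover the disc of radius $r_m$ about $z$ by $Cr_m^2/s^2$ squares of diameter $s$. The Cauchy--Schwarz inequality gives $N(s)\ge cm^2s^2/r_m^2-m$, which is at least $cn^2s^2/r_m^2$ when $s\ge Cr_m/\sqrt n$. Therefore
\[ Z=\frac1{n^2}\int_0^\infty\frac{2sN(s)}{(1+s^2)^2}\,ds\ge\frac c{r_m^2}\log\min\{r_m,\sqrt n/C\}. \]
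So the integrand in \eqref{eq:coercive} tends to infinity, uniformly, on half of $\cC_a$. This contradicts $L(Y)\le C$ and proves $Z\ge c$.

The left side of \eqref{eq:truncated} is now $O(1)$. Taking $T=n$ gives $\iint\ell_n(y-z)\,d\mu_a^n\,d\nu_a^n=O(1)$. Choose $z_a$ with $\int\ell_n(y-z_a)\,d\mu_a^n=O(1)$. By Markov's inequality, $y-z_a$ and $y-z$ are tight under $\mu_a^n\otimes\nu_a^n$, and hence so is $z-z_a$.
\end{proof}

All off-diagonal entries of $A$ are positive. So Lemma~\ref{lem:tight} shows that, for large $n$, the set $\{L\le1\}$ is compact modulo translations. It contains the constant embedding, and therefore global minimizers exist.

\begin{lemma}\label{lem:limit}
Let $A$ be hub-dominated and $L(Y)\le C$. Suppose that $\mu_a^n\to\mu_a$ and $\nu_a^n\to\nu_a$ weakly, and put $\mu=\pi_1\mu_1+\pi_2\mu_2$. Then
\begin{equation}\label{eq:lower}
\liminf L(Y)\ge\sum_a\pi_a\iint\ell(y-z)\,d\mu_a(y)\,d\nu_a(z)+\log\norm\mu_w^2.
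\end{equation}
If $Y$ is stable, then $V_a=\ell*\nu_a+2\norm\mu_w^{-2}\,w*\mu$ satisfies $\nabla V_a=0$ and $\nabla^2V_a\succeq0$ on $\supp\mu_a$.
\end{lemma}
\begin{proof}
We have $Z\to\norm\mu_w^2>0$. Letting $n\to\infty$ and then $T\to\infty$ in \eqref{eq:truncated} gives \eqref{eq:lower}. In particular, $\ell*\nu_a$ is finite.

If $Y$ is stable, then for each $i$,
\[ n\nabla_{y_i}L=\sum_j(A_{ij}+A_{ji})\nabla\ell(y_i-y_j)+\frac2{nZ}\sum_{j\ne i}\nabla w(y_i-y_j)=0. \]
The same expression with $\nabla^2\ell$ and $\nabla^2w$ equals $n\nabla^2_{y_i}L+nZ^{-2}(\nabla_{y_i}Z)(\nabla_{y_i}Z)^\top$, so it is positive semidefinite.

By (H1) and (H2), $\frac1n\sum_{i\notin S}\sum_jA_{ji}\to0$. Thus the terms with $A_{ji}$ contribute $o(1)$ for all but $o(n)$ indices $i$. Next, for every continuous $\psi$ that vanishes at infinity,
\[ \frac1n\sum_i\Bigl|\sum_j(A_{ij}-\bar A_{ij})\,\psi(y_i-y_j)\Bigr|\to0. \]
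Indeed, the left side is at most $2\norm{A-\bar A}_\square$ when $\psi$ is a complex exponential, and $\psi$ is a uniform limit of Fourier transforms of integrable functions. This applies to the entries of $\nabla\ell$ and $\nabla^2\ell$. Finally, the convolutions of the first two derivatives of $\ell$ and $w$ with $\nu_a^n$ and $\mu_a^n$ converge locally uniformly. It follows that $\nabla V_a(y_i)=o(1)$ and $\nabla^2V_a(y_i)\succeq-o(1)I$ for all but $o(n)$ indices $i\in\cC_a$. Every point of $\supp\mu_a$ is a limit of such $y_i$.
\end{proof}

The next lemma is the source of the circles. It does not assume that $\mu$ is a global minimizer of anything.

\begin{lemma}\label{lem:rigid}
Let $\mu$ be a probability measure on $\R^2$. Put $u=w*\mu$ and $V=\ell+2\norm\mu_w^{-2}u$. If $\nabla V=0$ and $\nabla^2V\succeq0$ on $\supp\mu$, then $\mu$ is a bullseye.
\end{lemma}
\begin{proof}
We first show that the support is compact. For $r\ge1$, let $m(r)=\int_{\norm y>r}\norm y^{-1}d\mu$. Write $\hat y=y/\norm y$. Integrating $\hat y\cdot\nabla V=0$ over $\{\norm y>r\}$ gives
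\[ m(r)\le\frac4{\norm\mu_w^2}\int_{\norm y>r}\int\hat y\cdot(y-y')\,w(y-y')^2\,d\mu(y')\,d\mu(y). \]
On the region $\norm{y'}>r$, symmetrize in $y,y'$ and use $\norm{\hat y-\hat y'}\le2\norm{y-y'}/\norm y$. This part of the double integral is at most $m(r)\sup_{\norm y>r}u(y)$. On the region $\norm{y'}\le r$, the integrand is at most
\[ C(1+\norm y-\norm{y'})^{-3}\le\frac{Cr}{\norm y}\,(1+r-\norm{y'})^{-2}, \]
because $1+\norm y-r\ge\norm y/r$. With $\Gamma(r)=\int(1+|r-\norm{y'}|)^{-2}d\mu(y')$, we obtain
\[ m(r)\le C\Bigl(\sup_{\norm y>r}u(y)+r\Gamma(r)\Bigr)m(r). \]
The function $u$ vanishes at infinity, and $\liminf_{r\to\infty}r\Gamma(r)=0$ because $\Gamma$ is integrable. Hence $m(r)=0$ for some $r$.

Next let $R_\phi$ be rotation by the angle $\phi$, and put
\[ g(\phi)=\langle R_\phi\mu,\mu\rangle_w=\int u(R_\phi y)\,d\mu(y). \]
This function is smooth, since the support is compact. For $y\in\supp\mu$, the hypotheses imply that $\phi\mapsto V(R_\phi y)$ has nonnegative second derivative at $0$. Since $\ell(R_\phi y)$ is constant, the same holds for $u(R_\phi y)$. Thus $g''(0)\ge0$. On the other hand, rotations preserve $\langle\cdot,\cdot\rangle_w$, so $g$ is a positive definite function on the circle. Its Fourier coefficients $\hat g(j)$ are therefore nonnegative, and $g''(0)=-\sum_jj^2\hat g(j)$. It follows that $g$ is constant. Then $\norm{R_\phi\mu-\mu}_w^2=2g(0)-2g(\phi)=0$, so $\mu$ is rotation invariant.

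The function $w$ has a bounded holomorphic extension to $\{\norm{\operatorname{Im}y}<1/2\}$, so $V$ is real-analytic. It is radial and tends to infinity. Hence it has finitely many critical radii in any bounded interval, and $\mu$ is carried by finitely many circles.

It remains to exclude a single circle, say of squared radius $\varrho$. If $\varrho=0$, then $\nabla^2V(0)=-2I$. If $\varrho>0$, then in terms of $s=\norm y^2$,
\[ V=\log(1+s)+\frac{2\sqrt{1+4\varrho}}{\sqrt{(1+s+\varrho)^2-4s\varrho}}. \]
At $s=\varrho$ we have $\partial_sV=\frac1{1+\varrho}-\frac2{1+4\varrho}$, which forces $\varrho=1/2$. But then $\partial_s^2V=-4/9$ at $s=\varrho$. Both cases contradict the hypotheses.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:technical}]
We begin with an upper bound. Let $\tilde\mu_1,\tilde\mu_2$ be probability measures and let $o_1,o_2\in\R^2$. If $o_1=o_2$, or if $\dTV(H_1,H_2)\to1$, then
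\begin{equation}\label{eq:upper}
\limsup\,\min_YL(Y)\le\sum_a\pi_a\int\ell(y-o_a)\,d\tilde\mu_a(y)+\log\norm{\pi_1\tilde\mu_1+\pi_2\tilde\mu_2}_w^2.
\end{equation}
By truncation, it suffices to treat compactly supported $\tilde\mu_a$. Place $j\in S$ at $o_1$ if $H_1(j)>H_2(j)$, and at $o_2$ otherwise. Place the other points of $\cC_a$ in $\supp\tilde\mu_a$ so that $\mu_a^n\to\tilde\mu_a$. The embedding is bounded. By (H1) and (H2), the rows in $\cC_a$ put all but $o(n)$ of their total mass on points placed at $o_a$. This proves \eqref{eq:upper}.

For (1), let $z_1,z_2$ be as in Lemma~\ref{lem:tight}. It suffices to show $\norm{z_1-z_2}\to\infty$. Otherwise, after a translation and along a subsequence, Lemma~\ref{lem:limit} applies. Choose $o_a$ with $\int\ell(y-o_a)\,d\mu_a\le\iint\ell(y-z)\,d\mu_a\,d\nu_a$. Apply \eqref{eq:upper} to $(\mu_1,o_1)$ and a far translate of $(\mu_2,o_2)$. As the translation tends to infinity, the positive cross term $2\pi_1\pi_2\langle\mu_1,\mu_2\rangle_w$ disappears. The resulting upper bound is strictly smaller than the lower bound \eqref{eq:lower}, a contradiction.

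In the remaining parts, $\dTV(\nu_1^n,\nu_2^n)\le\dTV(H_1,H_2)\le1-c$. Tightness then forces $\norm{z_1-z_2}=O(1)$. So after a translation, every subsequence has a further subsequence to which Lemma~\ref{lem:limit} applies.

For (2), suppose that a stable $Y$ separates the clusters. By tightness, the two centers in Definition~\ref{def:main} are at bounded distance. Hence $\mu_1$ and $\mu_2$ are point masses, say at $o_1$ and $o_2$. Put $\omega=w(o_1-o_2)$ and $s=\pi_1^2+\pi_2^2\ge1/2$, so that $\norm\mu_w^2=s+(1-s)\omega$. A direct computation gives $\tr\nabla^2\ell=4w^2\le4$ and $\tr\nabla^2w=4(w^2-2w^3)$. Therefore
\[ 0\le\frac14\sum_a\pi_a\tr\nabla^2V_a(o_a)\le1+2\,\frac{-s+(1-s)(\omega^2-2\omega^3)}{s+(1-s)\omega}. \]
This rearranges to $s\le(1-s)(\omega+2\omega^2-4\omega^3)$. The cubic is at most $1/2$ on $[0,1]$, so $s\le1/3$, a contradiction.

For (3), we have $\nu_1=\nu_2=:\nu$. Let $\mu^z$ be $\mu$ translated by $-z$. By \eqref{eq:lower} and \eqref{eq:upper}, $\int F(\mu^z)\,d\nu(z)\le\inf F$. So $\mu^z$ minimizes $F$ for $\nu$-almost every $z$. Every minimizer of $F$ is rotation invariant, since otherwise averaging over rotations would preserve the first term of \eqref{eq:F} and strictly decrease the second. A probability measure has at most one center of rotational symmetry. Hence $\nu$ is a point mass, which we translate to the origin. Global minimizers are stable, so Lemmas~\ref{lem:limit} and \ref{lem:rigid} finish the proof.

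For (4), $\nu_1=\nu_2$ is a point mass by assumption, and the same two lemmas apply.
\end{proof}

\begin{remark}\label{rem:AHK}
A $(1-o(1))$-visualization in the sense of \cite{AHK} splits all but $o(n)$ points into two groups of linear size, with $\norm{y-y'}\le\frac12\norm{y-y''}$ whenever $y,y'$ are in one group and $y''$ is in the other. In the limit, two nonempty closed sets with this property would have union equal to the support of the bullseye. They must be disjoint, since otherwise both are the same single point. The outermost circle is connected, so it lies in one of them. Antipodal points $y,y'$ on that circle violate the inequality.
\end{remark}

\section{Gaussian mixtures}\label{sec:gauss}
Theorem~\ref{thm:threshold} follows from Theorem~\ref{thm:technical} and the next proposition. Put
\[ \delta=d^{-1/4}\log^2n+n^{-\varepsilon^3/16}, \]
so that $\sqrt\delta=O(1/\log n)$. Note also that $\lambda\to\infty$.

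\begin{proposition}\label{prop:gauss}
In the setting of Theorem~\ref{thm:threshold}, with high probability there are $H_1,H_2,S$ such that
\[ \norm{A-\bar A}_\square=O(\sqrt\delta),\qquad |S|/n+H_1(S^c)+H_2(S^c)=O(e^{-c\lambda}+\delta). \]
The distance $\dTV(H_1,H_2)$ tends to $1$ if $\kappa\to\infty$, stays bounded away from $1$ if $\kappa=O(1)$, and tends to $0$ if $\kappa\to0$. In case \textup{(E)} with $\kappa\le1$, it is at least $c\sqrt\kappa-O(\delta)$.
\end{proposition}

The affinities can have very large second moments, so we work with moments of order $q\in(1,2]$. For i.i.d.\ random variables $X_j$ and independent uniform signs $\epsilon_j$, symmetrization and $(\sum X_j^2)^{1/2}\le(\sum|X_j|^q)^{1/q}$ give
\begin{equation}\label{eq:lln}
\E\Bigl|\frac1n\sum_{j=1}^n(X_j-\E X_j)\Bigr|\le2\,\E\Bigl|\frac1n\sum_{j=1}^n\epsilon_jX_j\Bigr|\le2n^{1/q-1}\norm{X_1}_q.
\end{equation}
We also need a variant of the sampling bound of Rudelson and Vershynin \cite{RV}. For a kernel $G$ on a probability space, let $\norm G_\square=\sup_{|f|,|g|\le1}\E f(x)G(x,x')g(x')$, where $x,x'$ are independent.

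\begin{lemma}\label{lem:sampling}
Let $x_1,\dots,x_n$ be independent samples. Let $M_{ij}=G(x_i,x_j)/n$ for $i\ne j$, and $M_{ii}=0$. Then $\E\norm M_\square\le4\norm G_\square+16n^{1/q-1}\norm G_q$.
\end{lemma}
\begin{proof}
The matrix $M$ is four times the average, over $I\subset[n]$, of its restriction to $I\times I^c$. Hence $\E\norm M_\square\le4\E\norm{M'}_\square$, where $M'_{ij}=G(x_i,x_j')/n$ and $(x_j')$ is an independent sample. We have $\norm{M'}_\square=\max_g\frac1n\sum_i|\Phi_g(x_i)|$, where $\Phi_g(x)=\frac1n\sum_jG(x,x_j')g_j$. Symmetrization and the contraction principle \cite[Theorem 4.12 and its proof]{LT} give
\[ \E\norm{M'}_\square\le\E\max_g\E_x|\Phi_g(x)|+2\,\E\max_g\frac1n\sum_i\epsilon_i\Phi_g(x_i). \]
The last maximum equals $\frac1n\sum_j|\frac1n\sum_i\epsilon_iG(x_i,x_j')|$, whose mean is at most $n^{1/q-1}\norm G_q$ by \eqref{eq:lln}. The first maximum equals $\sup_{|f|\le1}\frac1n\sum_j|\E_xf(x)G(x,x_j')|$. The same argument in the variables $x_j'$ bounds its mean by $\norm G_\square+2n^{1/q-1}\norm G_q$.
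\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
We regard each sample as carrying its label, and write $\rho$ for its law. A sample with label $a$ is $x=m_a+s_ag$, where $g\sim\cN(0,I_d)$, $s_1=1$, and $s_2^2=1+\tau$. Call it \emph{good} if
\[ \bigl|\norm g^2-d\bigr|\le\sqrt d\log n\qquad\text{and}\qquad|g\cdot(m_1-m_2)|\le\Delta\log n. \]
This fails with probability at most $e^{-c\log^2n}$, so with high probability all samples are good. We write inverse bandwidths as $t=b/\sqrt d$.

\smallskip\noindent\emph{Step 1: the partition function.}
Let $x$ be good with label $a$, and let $1\le b\le2\sqrt{\log n}$. For $x'$ drawn from component $a'$,
\[ W_{a'}:=\E_{x'}e^{-t\norm{x-x'}^2}=(1+2ts_{a'}^2)^{-d/2}\exp\Bigl(-\frac{t\norm{x-m_{a'}}^2}{1+2ts_{a'}^2}\Bigr). \]
If $\norm{x-m_{a'}}^2=O(d)$, then Taylor expansion gives
\begin{equation}\label{eq:taylor}
\log W_{a'}=-t\bigl(s_{a'}^2d+\norm{x-m_{a'}}^2\bigr)+b^2\bigl(s_{a'}^4+2s_{a'}^2\norm{x-m_{a'}}^2/d\bigr)+O(b^3/\sqrt d).
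\end{equation}
We claim that, for some $\xi(x)$ not depending on $b$ or $a'$,
\begin{equation}\label{eq:partition}
\pi_{a'}W_{a'}=e^{b\xi(x)+v_ab^2}\bigl(u_{aa'}(b)+O(\delta)\bigr),
\end{equation}
where
\begin{align*}
&\text{(E)}\quad v_1=v_2=3, &&u_{aa}=\pi_a,\quad u_{aa'}=\pi_{a'}e^{-t\Delta^2}\ \ (a'\ne a);\\
&\text{(U)}\quad v_1=3,\quad v_2=3+2\tau+2\Delta^2/d, &&u_{a1}=\pi_1,\quad u_{a2}=0.
\end{align*}
In case (E), use \eqref{eq:taylor} for $a'=a$. For $a'\ne a$, we have
\[ W_{a'}/W_a=\exp\bigl(-t\Delta^2(1+O(t))+O(t\Delta\log n)\bigr)=e^{-t\Delta^2}+O(\delta) \]
uniformly in $\Delta$, because $t+\sqrt t\log n=O(\delta)$. In case (U), use \eqref{eq:taylor} for both labels. Since $\tau d+\norm{x-m_2}^2-\norm{x-m_1}^2\ge\tau d/3$, we get $\log(W_2/W_1)\le-b\tau\sqrt d/3+O(b^2)\le-\frac14\log^2n$. This proves \eqref{eq:partition}.

Put $\Lambda_x(b)=\log(\pi_1W_1+\pi_2W_2)$ and $\Lambda_a(b)=v_ab^2+\log(u_{a1}(b)+u_{a2}(b))$. Then
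\begin{equation}\label{eq:Lambda}
\Lambda_x(b)=b\xi(x)+\Lambda_a(b)+O(\delta).
\end{equation}
The function $\psi(z)=\log(\pi_a+(1-\pi_a)e^{-z})$ is convex, and $\psi$, $z\psi'$, $z^2\psi''$ are bounded on $[0,\infty)$. So in both cases $6\le\Lambda_a''\le C$ for $b\ge1$. Moreover, $I_a(b)=b\Lambda_a'(b)-\Lambda_a(b)$ satisfies $I_a(b)=v_ab^2+O(1)$ and $I_a'(b)\ge6b$. Define $b_a$ by $I_a(b_a)=\lambda$. Then
\begin{equation}\label{eq:ba}
3b_a^2=\lambda+O(1)\ \text{ in case (E)},\qquad v_ab_a^2=\lambda+\log\pi_1\ \text{ in case (U)}.
\end{equation}

Let $K_b(x,x')=\exp(-t\norm{x-x'}^2-\Lambda_x(b))$, a probability density in $x'$ with respect to $\rho$. For fixed $q>1$ with $qb\le2\sqrt{\log n}$, \eqref{eq:Lambda} gives
\begin{equation}\label{eq:moment}
\E_{x'}K_b(x,x')^q=e^{\Lambda_x(qb)-q\Lambda_x(b)}\le Ce^{q(q-1)v_ab^2}.
\end{equation}
For the rest of the proof, take $q=1+\varepsilon$. If $|b-b_a|\le1$, then $v_ab^2\le(1-\varepsilon+o(1))\log n$, and so
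\begin{equation}\label{eq:small}
n^{1/q-1}\norm{K_b(x,\cdot)}_q\le n^{-\varepsilon^3/4}\le\delta^4.
\end{equation}
We write $K(x,x')=K_{b_a}(x,x')$, where $a$ is the label of $x$.

\smallskip\noindent\emph{Step 2: the bandwidths.}
Let $\hat\Lambda_i(b)=\log\frac1n\sum_{j\ne i}e^{-t\norm{x_i-x_j}^2}$, a convex function, and let $\hat I_i=b\hat\Lambda_i'-\hat\Lambda_i$. At parameter $b$, row $i$ has entropy $\log n-\hat I_i(b)$. So $\hat b_i=t_i\sqrt d$ is the solution of $\hat I_i(\hat b_i)=\lambda$.

Let $a=a(i)$, let $J$ be a large constant, and consider the grid $b_a+j\sqrt\delta$ with $|j|\le J+1$. By \eqref{eq:lln}, \eqref{eq:small}, and Markov's inequality, with high probability all but $\delta n$ indices $i$ satisfy $|\hat\Lambda_i-\Lambda_{x_i}|\le\delta$ on this grid. Fix such an $i$. Comparing $\hat\Lambda_i'$ with difference quotients, we find at the grid points with $|j|\le J$ that
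\[ \hat\Lambda_i'(b)=\xi(x_i)+\Lambda_a'(b)+O(\sqrt\delta),\qquad \hat I_i(b)=I_a(b)+O(b\sqrt\delta), \]
with constants independent of $J$. Since $I_a'\ge6b$ and $\hat I_i$ is increasing, a large enough $J$ gives $|\hat b_i-b_a|\le J\sqrt\delta$. The symmetrized KL-divergence between the rows with parameters $\hat b_i$ and $b_a$ is
\[ (\hat b_i-b_a)\bigl(\hat\Lambda_i'(\hat b_i)-\hat\Lambda_i'(b_a)\bigr)=O(\delta). \]
By Pinsker's inequality, $\sum_{j\ne i}|A_{ij}-K(x_i,x_j)/n|=O(\sqrt\delta)$. For an exceptional row, this sum is at most $2+|\frac1n\sum_{j\ne i}K(x_i,x_j)-1|$, and the second term has mean $O(\delta^4)$ for good $x_i$. Thus, with high probability,
\begin{equation}\label{eq:rows}
\frac1n\sum_{i\ne j}\bigl|A_{ij}-K(x_i,x_j)/n\bigr|=O(\sqrt\delta).
\end{equation}

\smallskip\noindent\emph{Step 3: a point is nearly independent of its neighbor.}
Draw $x$ from component $a$, and then draw $x'$ from $K(x,\cdot)\rho$. For good $x$, \eqref{eq:partition} shows that $x'$ has label $a'$ with probability $\omega_{aa'}+O(\delta)$, where
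\[ \omega_{aa'}=\frac{u_{aa'}(b_a)}{u_{a1}(b_a)+u_{a2}(b_a)}. \]
In both cases, $\omega_{aa'}>0$ only when $s_{a'}=1$. Given such a label, completing the square shows that
\begin{equation}\label{eq:pair}
x'=m_{a'}+\zeta_a(x-m_{a'})+\sqrt{1-\zeta_a}\,g',\qquad \zeta_a=\frac{2b_a}{\sqrt d+2b_a},
\end{equation}
where $g'\sim\cN(0,I_d)$ is independent of $x$. So, up to $O(\delta)$ in total variation, $(x,x')$ is a mixture with weights $\omega_{aa'}$ of the jointly Gaussian pairs \eqref{eq:pair}. Let $\eta_{aa'}$ be the law of $x'$ in \eqref{eq:pair}, and let $\eta_a=\sum_{a'}\omega_{aa'}\eta_{aa'}$.

Gebelein's inequality \cite{Geb} states that if two Gaussian vectors consist of independent coordinate pairs, each with correlation $r$, then any square-integrable functions of the two vectors have correlation at most $|r|$. In \eqref{eq:pair}, $r=O(\zeta_a)=O(\delta)$. Let $\varphi_a(x')$ be the mean of $K(x,x')$ over good $x$ with label $a$. It follows that $\dTV(\varphi_a\rho,\eta_a)=O(\delta)$, and that the kernel
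\[ G(x,x')=\mathbf 1\{x\text{ is good}\}\,\bigl(K(x,x')-\varphi_a(x')\bigr),\qquad a=\text{label of }x, \]
has $\norm G_\square=O(\delta)$. By \eqref{eq:small} and Jensen's inequality, $n^{1/q-1}(\norm{\varphi_a}_q+\norm G_q)=O(\delta^4)$.

Define $H_a(j)$ to be proportional to $\varphi_a(x_j)$. Let $B$ be a deterministic set, and let $S=\{j:x_j\in B\}$. Apply \eqref{eq:lln} to $\varphi_a$, $\varphi_a\mathbf 1_B$, $\mathbf 1_B$, and $|\varphi_1-\varphi_2|$. With high probability, $\frac1n\sum_j\varphi_a(x_j)=1+O(\delta)$ and
\begin{equation}\label{eq:transfer}
\begin{gathered}
|S|/n=\rho(B)+O(\delta),\qquad H_a(S)=\eta_a(B)+O(\delta),\\
\dTV(H_1,H_2)=\dTV(\eta_1,\eta_2)+O(\delta).
\end{gathered}
\end{equation}
Now \eqref{eq:rows}, Lemma~\ref{lem:sampling}, and Markov's inequality give $\norm{A-\bar A}_\square=O(\sqrt\delta)$ with high probability. Here the diagonal of $\bar A$ contributes at most $2/n$.

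\smallskip\noindent\emph{Step 4: the hub distributions.}
Under $\eta_{aa'}$,
\begin{equation}\label{eq:hublaw}
x'-m_{a'}\sim\cN\Bigl(\zeta_a(m_a-m_{a'}),\ \bigl(1-2b_a/\sqrt d+O(\lambda/d)\bigr)I_d\Bigr).
\end{equation}
In case (E) with $\Delta^2>d$, the terms with $a'\ne a$ have weight $O(\delta)$ and can be ignored. In all other terms, $\norm{x'-m_{a'}}^2$ has mean $d-2b_a\sqrt d+O(\lambda)$. Let $B$ be the set of samples $m_{a'}+s_{a'}g$ with $\norm g^2\le d-\min(b_1,b_2)\sqrt d$. Since $b_a\asymp\sqrt\lambda$, Bernstein's inequality gives $\rho(B)+\eta_a(B^c)=O(e^{-c\lambda}+\delta)$. By \eqref{eq:transfer}, $S$ is as required.

It remains to estimate $\dTV(\eta_1,\eta_2)$. When $v,v'\to1$, the Hellinger affinity of $\cN(m,vI_d)$ and $\cN(m',v'I_d)$ is
\[ \Bigl(\frac{2\sqrt{vv'}}{v+v'}\Bigr)^{d/2}\exp\Bigl(-\frac{\norm{m-m'}^2}{4(v+v')}\Bigr)=e^{-\Theta(\Xi)},\qquad \Xi=d(v-v')^2+\norm{m-m'}^2. \]
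So their total variation distance tends to $1$, stays away from $1$, or tends to $0$ according as $\Xi\to\infty$, $\Xi=O(1)$, or $\Xi\to0$.

In case (U), $\eta_a=\eta_{a1}$. By \eqref{eq:ba}, $|b_1-b_2|\asymp\tau\sqrt\lambda$, and $\zeta_2^2\Delta^2\asymp\lambda\Delta^2/d$. Thus \eqref{eq:hublaw} gives $\Xi=\Theta(\kappa)+o(1)$, and the three claims follow.

In case (E), $b_a\Delta^2/\sqrt d\asymp\sqrt\kappa$. Comparing labels gives $\dTV(\eta_1,\eta_2)\ge\omega_{11}-\omega_{21}$. This tends to $1$ if $\kappa\to\infty$, and is at least $c\sqrt\kappa$ if $\kappa\le1$. If $\kappa=O(1)$, then $b_1-b_2\to0$ and $\zeta_a\Delta\to0$, so $\dTV(\eta_{1a'},\eta_{2a'})\to0$ for each $a'$. The weights $\omega_{aa'}$ are then bounded below, and they tend to $\pi_{a'}$ if $\kappa\to0$. This gives the remaining claims.
\end{proof}

\section{Early exaggeration}\label{sec:early}
For $f,g\in\R^n$, write $\langle f,g\rangle=\frac1n\sum_if_ig_i$. Call $f$ \emph{normalized} if it has mean zero and $\langle f,f\rangle=1$. Let $\chi$ be a normalized vector that is constant on each cluster, and put
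\[ \cE(f)=\frac1n\sum_{i,j}A_{ij}(f_i-f_j)^2. \]
The next lemma shows that early exaggeration amplifies even a vanishing spectral advantage of $\chi$. By Section~\ref{sec:hubs}, the objective does not.

\begin{lemma}\label{lem:dynamics}
Let $A$ be hub-dominated. Suppose that there are $\theta_0\to1$ and $n^{-1/2}\le\theta=o(1)$ such that
\begin{equation}\label{eq:spectral}
\cE(f)\ge\theta_0-\theta\langle f,\chi\rangle^2-o(\theta)\ \text{ uniformly over normalized }f,
\end{equation}
and that some normalized $f$ has $\cE(f)\le\theta_0-\theta+o(\theta)$. Then with high probability $\Yearly$ separates the clusters, and $\Yfinal$ exists and is stable.
\end{lemma}
\begin{proof}
Write $\cE(f)=\langle f,\mathcal Lf\rangle$ with $\mathcal L$ symmetric, so that $0\preceq\mathcal L\preceq2nI$. Restrict $\mathcal L$ to vectors of mean zero. Its smallest eigenvalue is $\theta_0-\theta+o(\theta)$. By \eqref{eq:spectral}, the corresponding normalized eigenvector $f_*$ has $\langle f_*,\chi\rangle^2\to1$, and the next eigenvalue is at least $\theta_0-o(\theta)$.

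The updates preserve the center of mass, which we subtract. Let $|Y|$ be the Frobenius norm. For $|Y|\le1$, we have $w(y_i-y_j)=1+O(|Y|^2)$ and $\binom n2q_{ij}=1+O(|Y|^2)$. By \eqref{eq:gradient}, an exaggerated step is
\[ Y\mapsto MY+O(|Y|^3),\qquad M=I-\frac{2h}n\Bigl(\alpha\mathcal L-\frac{2n}{n-1}I\Bigr). \]
Since $\alpha>2$ and $h$ is small, the eigenvalues of $M$ lie in $[1/2,\,1-c/n]$. The top eigenvector is $f_*$, and the spectral gap is at least $cn^{-3/2}$.

Split $Y=Y^\parallel+Y^\perp$, where $Y^\parallel$ is the projection of the two columns of $Y$ onto $f_*$. Put $r=|Y^\perp|/|Y^\parallel|$. Initially, with high probability, $|Y|^2\le3n^{-3}$ and $r\le n$. The norm $|Y|$ then decreases at every step. While $r\le n$, the cubic error is at most $Cn^{-2}|Y^\parallel|$, so a step replaces $r$ by at most
\[ (1-cn^{-3/2})r+Cn^{-2}. \]
Hence $r\le n$ throughout, and $r=O(n^{-1/2})$ after $n^2$ or more steps. So for some $z\ne0$, the centered embedding $\Yearly$ satisfies $\frac1n\sum_i\norm{y_i-\chi_iz}^2=o(\norm z^2)$. By Markov's inequality, it separates the clusters. Its diameter is $o(1)$, so $L(\Yearly)\le o(1)$.

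The matrix $\nabla^2\ell$ is bounded, and $\norm{\nabla w}+\norm{\nabla^2w}\le Cw$. So the Hessians of $L$ and $L_\alpha$ are bounded by a constant $C_\alpha$ independent of $n$, and we take $h<1/C_\alpha$. Both update maps are then diffeomorphisms, and the second does not increase $L$. Its iterates stay in $\{L\le1\}$ with a fixed center of mass, so they are bounded by Lemma~\ref{lem:tight}.

We use two known facts about gradient descent with such a step size. For a real-analytic objective, bounded iterates converge to a critical point \cite{AMA}. The starting points whose iterates converge to a critical point with a negative Hessian eigenvalue form a Lebesgue null set \cite{Lee}. The law of $\Yearly$, before centering, is absolutely continuous. So $\Yfinal$ exists and is stable outside a further null event.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:erasure}]
Take $\gamma<\min(1-\varepsilon,1/200)$, to be decreased below. By Theorem~\ref{thm:threshold}(2), it suffices to verify the hypotheses of Lemma~\ref{lem:dynamics}. Since $d\ge n^\varepsilon$, we have $\sqrt\delta\le n^{-c}$. No constant in this proof depends on $\gamma$.

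Replace $H_a$ by the average of the rows of $A$ in $\cC_a$. This changes $H_a$ by $O(\norm{A-\bar A}_\square)$ in total variation. So Proposition~\ref{prop:gauss} still holds, with $O(n^{-c})$ in place of the errors $O(\delta)$ and $O(\sqrt\delta)$.

We first bound all entries of $A$. Let $b_0=\sqrt{\gamma\log n}$. For $b\in\{b_0,2b_0\}$ and good $x$, \eqref{eq:moment} gives $\E K_b(x,x')^4\le Cn^{144\gamma}$. By the fourth moment bound for independent sums, $|\hat\Lambda_i(b)-\Lambda_{x_i}(b)|>1$ has probability $O(n^{-2+144\gamma})=o(1/n)$. So with high probability, convexity and \eqref{eq:Lambda} give, for every $i$,
\[ \hat I_i(2b_0)\ge\hat\Lambda_i(2b_0)-2\hat\Lambda_i(b_0)\ge6b_0^2-C>\lambda. \]
Thus $\hat b_i\le2b_0$ for every $i$. Since $\Delta^2\le\sqrt d$, with high probability all squared distances are $2d+O(\sqrt{d\log n})$. Hence $n\max A_{ij}\le n^{C\sqrt\gamma}$, and the same holds for $\bar A$.

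With respect to the uniform probability measure on $[n]$, the matrix $A-\bar A$ therefore has $L^1\to L^\infty$ norm at most $n^{C\sqrt\gamma}$. Its $L^\infty\to L^1$ norm is the cut norm, which is $O(n^{-c})$. By Riesz--Thorin interpolation, its operator norm on $L^2$ is $O(n^{-c/4})$ when $\gamma$ is small.

Write $\bar A_{ij}=H(j)+\chi_iD(j)$. Here $H=\hat\pi_1H_1+\hat\pi_2H_2$ is the average row of $A$, and $D=\pm\sqrt{\hat\pi_1\hat\pi_2}\,(H_1-H_2)$. For normalized $f$,
\begin{equation}\label{eq:form}
\cE(f)=1+\sum_jH(j)f_j^2-2\langle f,\chi\rangle\sum_jD(j)f_j+O(n^{-c/4}).
\end{equation}
Put $\theta=\sum_jD(j)^2/H(j)$. Since $|D|\le CH$, we have $\norm D_1^2\le\theta\le C\norm D_1$. Proposition~\ref{prop:gauss} then gives
\[ \theta\to0,\qquad \theta\ge c\kappa\ge ce^{-\gamma\lambda}\ge cn^{-\gamma^2}. \]
For small $\gamma$, the quantities $n^{-c/4}$, $|S|/n$, and $H(S^c)$ are thus all $o(\theta)$. Completing the square in \eqref{eq:form} proves \eqref{eq:spectral} with $\theta_0=1$.

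Finally, let $f$ equal $\chi$ off $S$ and $D/H$ on $S$. This vector is bounded, and normalizing it changes each entry by $o(\theta)$. We have $\langle f,\chi\rangle=1+o(\theta)$, and both sums in \eqref{eq:form} equal $\theta+o(\theta)$. So $\cE(f)=1-\theta+o(\theta)$, as required.
\end{proof}

\section{The split sphere with its center}\label{sec:sphere}
At fixed perplexity, the origin is a single hub for all other points.

\begin{proof}[Proof of Theorem~\ref{thm:center}]
For $i<n$, let $e_i=1-A_{in}$. All squared distances lie in $[1,4]$, so $A_{ij}\le e^{3t_i}/(n-1)$, and hence $\log k\ge\log(n-1)-3t_i$. For $j\ne i,n$, we have $\norm{x_i-x_j}^2\ge1.02$, so $A_{ij}\le e^{-0.02t_i}$, and hence $\log k\ge0.02\,t_ie_i$. Therefore
\begin{equation}\label{eq:leak}
t_i\ge c\log n,\qquad t_ie_i\le C,\qquad e_i=O(1/\log n).
\end{equation}
Thus $A$ is hub-dominated, for any choice of clusters, with $H_1=H_2$ the point mass at the index $n$. Part (1) follows from Theorem~\ref{thm:technical}(4).

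For part (2), let $\varsigma_i$ be the sign of the first coordinate of $x_i$. On the sphere this coordinate has density proportional to $(1-s^2)^{(d-3)/2}$. So with high probability, its absolute value is $d^{-0.1}+O(d^{-0.9}\log n)$ for every sample. The remaining coordinates point in a uniformly random direction, and contribute $O(\sqrt{\log n/d})$ to every inner product. Hence, with high probability,
\[ x_i\cdot x_j=d^{-0.2}(\varsigma_i\varsigma_j+o(1))\ \text{ uniformly over distinct }i,j<n,\qquad \frac1n\sum_{i<n}\varsigma_i=o(1). \]
In particular, part (1) applies, and it suffices to verify the hypotheses of Lemma~\ref{lem:dynamics}. We assign the origin to either cap.

Let $\mathsf h$ be the binary entropy function, and put $\beta=d^{-0.2}\log n=o(1)$. From $\log k\le\mathsf h(e_i)+e_i\log n$ and \eqref{eq:leak}, we get $e_i\asymp1/\log n$ and $t_i\asymp\log n$. For $j\ne i,n$, we have $A_{ij}=(1-e_i)e^{-t_i}e^{2t_ix_i\cdot x_j}$. It follows that $A_{ij}=e_i(1+O(\beta))/n$, that $t_i=(1+o(1))\log n$, and that
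\[ \log k=\mathsf h(e_i)+e_i\log n+O(e_i\beta). \]
The function $s\mapsto\mathsf h(s)+s\log n$ has derivative at least $\log n$ on $(0,1/2)$. So $e_i=e_1(1+o(\beta))$ uniformly in $i$. Expanding the exponential now gives
\[ A_{ij}=\frac{e_1}n\bigl(1+2\beta\varsigma_i\varsigma_j+o(\beta)\bigr)\qquad\text{for distinct }i,j<n. \]
Put $\theta=4e_1\beta\asymp d^{-0.2}$, so that $n^{-1/2}\le\theta=o(1)$. Then $A_{in}+A_{ni}=1-e_1+o(\theta)$. For normalized $f$,
\begin{gather*}
\frac1n\sum_{i<n}(f_i-f_n)^2=1+f_n^2,\qquad \frac1{n^2}\sum_{i,j<n}(f_i-f_j)^2=2-\frac{2(1+f_n^2)}n,\\
\frac1{n^2}\sum_{i,j<n}\varsigma_i\varsigma_j(f_i-f_j)^2=-2\langle f,\chi\rangle^2+o(1).
\end{gather*}
Combining these identities yields
\[ \cE(f)=1+e_1+(1-o(1))f_n^2-\theta\langle f,\chi\rangle^2+o(\theta). \]
This proves \eqref{eq:spectral} with $\theta_0=1+e_1$. A normalized vector that is constant on each cap and zero at the origin has $\cE(f)=\theta_0-\theta+o(\theta)$. By Lemma~\ref{lem:dynamics}, $\Yearly$ separates the caps and $\Yfinal$ is stable. By part (1), $\Yfinal$ is asymptotically a bullseye.
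\end{proof}

\end{document}
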